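# Nonparametric Regression with Response-Dependent Sampling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Wavelet estimators for randomly sampled curves are usually analyzed with the sample points independent of the noise. Here each point may be chosen from the earlier responses by an unknown rule. The noise is Gaussian with known variance, and the design need only satisfy a Chebyshev-type bound on the chance that an interval is undersampled. We show that an estimator built on the equispaced discrete wavelet transform (DWT) adaptively attains the equispaced minimax risk, including its asymptotic constant. This holds on periodic Besov balls with $\alpha>1/p$ whose smoothness lies below the regularity of the wavelet and above a threshold set by the design bound. Below that threshold, even the rate is unattainable. The estimator uses the locations of the points, and this cannot be avoided. For response-dependent designs within $3/\sqrt n$ of the grid, the minimax rate on Hölder balls using only the ordered responses is $(n\log n)^{-\alpha/(\alpha+1)}$.

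## 1 Introduction

A simple way to handle randomly spaced data is to sort them and run an equispaced wavelet algorithm. Cai and Brown (1999) showed that this loses at most a logarithmic factor for uniform designs. Chicken, in the poster *Nonparametric Regression with Random Sampling* (see also Chicken, 2003), removed the logarithm by block thresholding. His theorems give the rate $n^{-2\alpha/(2\alpha+1)}$ for renewal designs and for nearly uniform iid designs. They require $p\ge2$, $\alpha\ge1/2$, an additional Hölder condition, and independence of the design and the noise.

For iid designs, Baraud (2002), Kerkyacharian and Picard (2004) and Chesneau (2007) obtained rates under nonuniform densities. Brown et al. (2002) proved equivalence with white noise for smoothness above $1/2$. The closest result to ours is due to Zhang (2005). His empirical Bayes estimator attains the exact minimax constant over Besov balls in white noise and, with the Haar basis, under iid uniform design. His range also includes some $\alpha\le1/p$, which we do not treat.

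When the design depends on past responses, Delattre and Gaïffas (2011) gave pointwise bounds, and Liautaud et al. (2025) gave regret rates for online prediction over Besov spaces. Efromovich (2008) and Bull (2013) studied sampling rules chosen by the statistician, and Grama and Neumann (2006) treated autoregression. We know of no exact constant that holds uniformly over unknown sampling rules.

Chicken's theorems are improved here in the following ways.

- The design may depend on all earlier responses. His conditions on the design are replaced by a single weaker, one-sided condition.
- For $\alpha>1/2$, the unspecified constant factor becomes $1+o(1)$. His rate is kept at $\alpha=1/2$.
- For $\alpha>1/2$, the Hölder condition is dropped, and $p<2$ is allowed down to a smoothness threshold that cannot be lowered. For renewal designs, every $\alpha>1/p$ is covered. Throughout, the wavelet must be smoother than the function.
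- The cost of sorting is determined on Hölder balls. Under response-dependent sampling, every estimator that uses only the ordered responses loses a power of $n$.

The estimator therefore differs from Chicken's. It fills equispaced bins in order of arrival, which leaves the noise exactly white. It then applies a shrinkage rule that tolerates errors depending on that noise.

## 2 Model

In order of collection, we observe pairs $(X_i,y_i)$ with $X_i\in[0,1]$ and

$$y_i=f(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,N,$$

where $\sigma>0$ is known and $N$ is almost surely finite. There is a filtration $(\mathcal F_i)$ such that $X_i$ and the event $\{N\ge i\}$ are $\mathcal F_{i-1}$-measurable. The error $\varepsilon_i$ is $\mathcal F_i$-measurable, standard normal, and independent of $\mathcal F_{i-1}$. We call this a *sequential design*. Designs independent of the noise are included by making them $\mathcal F_0$-measurable.

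Let $N(I)$ count the sample points in $I$, and let $n$ be a known nominal sample size. For fixed $0\le\gamma\le1$ and $c\ge1$, the design condition is

$$P\{N(I)\le n(|I|-t)\}\le \frac{c\,|I|^\gamma}{nt^2}\qquad\text{for all intervals }I\subset[0,1]\text{ and }t>0. \tag{1}$$

The case $\gamma=0$ is the weakest. Further points, placed in any way, never destroy (1).

**Proposition 1** *Condition (1) holds in the following cases, with $c$ depending only on $c'$.*

*(a) With $\gamma=0$, if $N=n$ and the order statistics satisfy $|EX_{(i)}-i/(n+1)|\le c'/\sqrt n$ and $\operatorname{var}X_{(i)}\le c'/n$.*

*(b) With $\gamma=1$, if the points are the arrivals in $[0,1]$ of a renewal process whose gaps have mean $1/n$ and variance at most $c'/n^2$.*

*(c) With any $\gamma$ and $c=1$, if $K\ge n^{1/(2-\gamma)}$ and $\lceil n/K\rceil$ observations are taken at each of $1/K,2/K,\dots,1$.*

Parts (a) and (b) contain Chicken's two schemes. Part (c) contains the equispaced design.

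## 3 Wavelets and the Estimator

Fix an integer $r\ge1$. Let $\phi,\psi\in C^r$ be compactly supported orthonormal father and mother wavelets, with $\int\phi=1$ and with $r$ vanishing moments for $\psi$. We use the periodized expansion

$$f=\xi+\sum_{j\ge0}\sum_{k=1}^{2^j}\theta_{jk}\psi_{jk}.$$

Set

$$w=\exp\{(\log n)^{1/3}\},\qquad W=\exp\{(\log n)^{2/3}\}.$$

Each of $\log n,\ w,\ W,\ n$ eventually exceeds every fixed power of the one before it. Let $m=2^J$ be the largest power of two with $m^{2-\gamma}\le n/W$. The dyadic intervals $I_1,\dots,I_m$ of level $J$ are called bins, and their midpoints are $x_1,\dots,x_m$.

**Step 1: a pilot.** Cut each dyadic interval $A$ of level $j$ into $2r$ equal pieces, and let $A_1,\dots,A_r$ be the odd-numbered ones. Put $\Gamma=r(2r)^{r-1}$. By Lagrange interpolation, every polynomial $P$ of degree less than $r$ satisfies

$$\sup_A|P|\le\Gamma\max_h|P(t_h)|\qquad\text{whenever }t_h\in A_h. \tag{2}$$

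Call $A$ *usable* if every $A_h$ receives at least $n_j=\lceil n2^{-j}/(4r)\rceil$ points. For usable $A$, let $\hat P_A$ be the polynomial of degree less than $r$ whose mean over the first $n_j$ points in $A_h$ equals the mean of their responses, for each $h$. A polynomial attains such a mean somewhere in $A_h$, so (2) shows that $\hat P_A$ exists and is unique.

Put $v_j=2\Gamma\sigma\sqrt{(\log n)/n_j}$. To define $\tilde f(x)$, start from the value $0$ and run through $j=0,\dots,J$. Whenever the level-$j$ interval $A$ containing $x$ is usable, move the current value to the nearest point of $[\hat P_A(x)-v_j,\hat P_A(x)+v_j]$. This is a variant of the local bandwidth rules of Lepski et al. (1997) and Goldenshluger and Nemirovski (1997).

**Step 2: filling the bins.** Let $n_*=\lfloor(1-1/\log n)n/m\rfloor$ and $\bar n=mn_*$, so that $\bar n/n\to1$. Keep the first $n_*$ responses to arrive in each bin. If $I_l$ has too few, complete it with values $\tilde f(x_l)+\sigma\varepsilon'$, where the $\varepsilon'$ are new independent standard normals. Let $\bar y_l$ be the mean of these $n_*$ values. Apply the DWT to $(m^{-1/2}\bar y_l)_{l\le m}$ to obtain $\tilde\xi$ and $\tilde\theta_{jk}$, $j<J$. Binning before a DWT was used for independent designs by Antoniadis et al. (1997).

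**Step 3: shrinkage.** For $z\in\mathbb R^d$, let $\hat g$ be the kernel density estimate from $z_1,\dots,z_d$, with kernel $\frac{35}{32}(1-x^2)_+^3$ and bandwidth $w^{-11}$. With $\varphi$ the standard normal density, define

$$T(z)_k=\begin{cases}\operatorname{sgn}(z_k)\,(|z_k|-\sqrt{2\log n})_+,&\hat g(0)\ge\varphi(0)-1/w,\\[2pt] z_k+\hat g'(z_k)/(\hat g(z_k)+w^{-5}),&\text{otherwise.}\end{cases}$$

This hybrid of soft thresholding and empirical Bayes is Zhang's (2005), with different tuning. Put $\hat\theta_{j\cdot}=\sigma\bar n^{-1/2}T(\sqrt{\bar n}\,\tilde\theta_{j\cdot}/\sigma)$ and

$$f^*=\tilde\xi+\sum_{j<J}\sum_k\hat\theta_{jk}\psi_{jk}.$$

If $\gamma>0$, the estimator is $\hat f=f^*$. Since the kernel is piecewise polynomial, Steps 1–3 take $O((N+n)\log n)$ operations.

**Step 4: only when $\gamma=0$.** This step serves the endpoint $\alpha=1/2$. For each $x$, take the shortest usable $A\ni x$ whose level satisfies $2^j\le\sqrt n$. Let $\bar f(x)$ be the mean of the first $n_j$ responses in $A_1$, or $0$ if there is no such $A$. The estimator $\hat f$ is the $L^2$ projection of $f^*$ onto the ball with center $\bar f$ and radius $\varrho=4\sigma\sqrt r\,n^{-1/4}$.

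The construction uses only $n$, $\sigma$, $\gamma$ and the wavelet. Averaging $\hat f$ over the artificial noise gives a nonrandomized estimator with no larger risk.

## 4 Function Spaces

For $0<p,q\le\infty$, the Besov ball $B^\alpha_{p,q}(M)$ consists of the functions with

$$|\xi|+\Big(\sum_{j\ge0}\big(2^{j(\alpha+1/2-1/p)}\|\theta_{j\cdot}\|_p\big)^q\Big)^{1/q}\le M,$$

with a supremum when $q=\infty$. The Hölder ball is $\Lambda^\alpha(M)=B^\alpha_{\infty,\infty}(M)$. We assume $\alpha>1/p$, so that these functions are continuous and uniformly bounded. Write

$$\bar p=\min(p,2),\qquad s=\alpha+\tfrac12-\tfrac1{\bar p}.$$

By Hölder's inequality, every $f\in B^\alpha_{p,q}(M)$ satisfies

$$\|\theta_{j\cdot}\|_2\le\|\theta_{j\cdot}\|_{\bar p}\le M2^{-js}. \tag{3}$$

Chicken's class is $B^\alpha_{p,q}(M)\cap\Lambda^{2\alpha/(2\alpha+1)}(M)$ with $p\ge2$, for which $s=\alpha$.

## 5 Rates of Convergence

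Let $R_n$ be the minimax value of $E\|\hat f-f\|_2^2$ over $B^\alpha_{p,q}(M)$ for the equispaced design $X_i=i/n$, $i\le n$. Let $\mathcal D_n(f)$ be the set of sequential designs that satisfy (1) when the regression function is $f$.

**Theorem 1** *Fix $0\le\gamma\le1$ and $c\ge1$. Let $0<p,q\le\infty$, $1/p<\alpha<r$ and $0<M<\infty$, and suppose that*

$$s>\frac{(2-\gamma)\alpha}{2\alpha+1}. \tag{4}$$

*Then $R_n\asymp n^{-2\alpha/(2\alpha+1)}$ and*

$$\sup_{f\in B^\alpha_{p,q}(M)}\ \sup_{\mathcal D_n(f)}E\|\hat f-f\|_2^2=(1+o(1))\,R_n .$$

*If $\gamma=0$, the same estimator also satisfies*

$$\sup_{f\in\Lambda^{1/2}(M)}\ \sup_{\mathcal D_n(f)}E\|\hat f-f\|_2^2\le Cn^{-1/2}.$$

The equispaced design belongs to every $\mathcal D_n(f)$, so no estimator has a smaller constant. For $\gamma=0$ and $p\ge2$, condition (4) reads $\alpha>1/2$. The theorem thus covers Chicken's classes for $1/2\le\alpha<r$, under both of his designs. For $\gamma=1$, condition (4) follows from $\alpha>1/p$.

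The threshold in (4) cannot be lowered.

**Theorem 2** *Keep the assumptions of Theorem 1, but suppose $s<(2-\gamma)\alpha/(2\alpha+1)$. There is a deterministic design satisfying (1) on which every estimator has maximum risk over $B^\alpha_{p,q}(M)$ at least $C^{-1}n^{-2s/(2-\gamma)}$. This exceeds $n^{-2\alpha/(2\alpha+1)}$ by a power of $n$.*

Finally, let $\mathcal O_n$ be the set of sequential designs with $N=n$ distinct points that always satisfy

$$\max_i|X_{(i)}-i/(n+1)|\le3/\sqrt n .$$

These designs meet Chicken's moment conditions, and so Theorem 1 applies to them with $\gamma=0$. Let $y_{(i)}$ be the response at $X_{(i)}$.

**Theorem 3** *Let $0<\alpha<r$ and $0<M<\infty$. With the infimum taken over estimators that use only $(y_{(1)},\dots,y_{(n)})$,*

$$\inf_{\check f}\ \sup_{f\in\Lambda^\alpha(M)}\ \sup_{\mathcal O_n}E\|\check f-f\|_2^2\asymp(n\log n)^{-\alpha/(\alpha+1)} .$$

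*The lower bound also holds over every $B^\alpha_{p,q}(M)$.*

In particular, independence of the design and the noise cannot simply be dropped for the sorted block thresholding estimator, or for any other rule applied to the sorted responses.

## 6 Proofs

Throughout, $n$ is large. Constants $C$ and $o(\cdot)$ terms are uniform in $f$ and in the design.

### 6.1 Designs

*Proof of Proposition 1.* Let $I$ have endpoints $a<b$. We may assume $t\le|I|$.

(a) For $t\le2/n$ the bound is trivial once $c\ge4$. Otherwise $[a+t/4,b-t/4]$ contains more than $n(|I|-t)$ of the points $i/(n+1)$. If the first and last of these indices satisfy $|X_{(i)}-i/(n+1)|<t/4$, all the corresponding $X_{(i)}$ lie in $I$. By Chebyshev's inequality, this fails with probability at most $C/(nt^2)$.

(b) Let $X_\tau$ be the first arrival after $a$, with the process continued beyond $1$. By Lorden (1970), the mean overshoot is at most the second moment of a gap divided by its mean. Hence $E(X_\tau-a)\le(1+c')/n$.

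Put $k=\lfloor n(|I|-t)\rfloor$. If $N(I)\le k$, then $X_{\tau+k}\ge b$. So either $X_\tau-a\ge t/2$ or $X_{\tau+k}-X_\tau-k/n\ge t/2$. The probability is at most

$$\frac{2(1+c')}{nt}+\frac{4c'k}{n^2t^2}\le\frac{(2+6c')|I|}{nt^2}.$$

(c) Here $N(I)\ge n(|I|-1/K)$, so only $t\le1/K$ matters. For such $t$, $|I|^\gamma/(nt^2)\ge t^{\gamma-2}/n\ge1$. ∎

The next lemma is a form of optional skipping that is familiar in adaptive allocation (Melfi and Page, 2000).

**Lemma 1** *Fix finitely many disjoint intervals and an integer $k$. For each interval, list the errors of the first $k$ observations in it, completing the list if necessary with new independent standard normals. All the listed variables are iid standard normal.*

*Proof.* Call the variables $\zeta_{lh}$, and fix real numbers $a_{lh}$. Put $c_i=a_{lh}$ if $i\le N$ and observation $i$ is the $h$th in interval $l$, with $h\le k$. Put $c_i=0$ otherwise. Then $c_i$ is $\mathcal F_{i-1}$-measurable and $\sum c_i^2\le\|a\|^2$. Hence

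$$\exp\Big(\mathrm i\sum_{i\le t}c_i\varepsilon_i+\tfrac12\sum_{i\le t}c_i^2\Big)$$

is a bounded martingale with mean one. Integrating out the new variables first gives

$$E\exp\Big(\mathrm i\sum a_{lh}\zeta_{lh}\Big)=E\exp\Big(\mathrm i\sum c_i\varepsilon_i-\tfrac12\Big(\|a\|^2-\sum c_i^2\Big)\Big)=e^{-\|a\|^2/2}.\qquad∎$$

We write $\zeta_{A,h}$ for $n_j^{-1/2}$ times the sum of the completed list of $n_j$ errors in $A_h$. Within each level, these variables are iid standard normal. Also, (1) with $I=A_h$ and $t=|A_h|/2$ gives

$$P\{A\text{ is not usable}\}\le C2^{j(2-\gamma)}/n. \tag{5}$$

### 6.2 Reduction to Equispaced Data

For a dyadic interval $A$, let $\delta(A)$ be the error of best uniform approximation of $f$ on $A$ by polynomials of degree less than $r$. Let $A^*$ be the concentric enlargement of $A$ by a fixed factor, large enough to contain the support of the corresponding scaling function. Let $\omega(A)$ be the oscillation of the periodic function $f$ on $A^*$.

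**Lemma 2** *Let $f\in B^\alpha_{p,q}(M)$ with $1/p<\alpha<r$, and let $\beta\le s$, $\beta<1$. With sums over the intervals of level $j$,*

$$2^{-j}\sum\delta(A)^{\bar p}\le C2^{-j\alpha\bar p},\qquad 2^{-j}\sum\delta(A)^2\le C2^{-2js},\qquad 2^{-j}\sum\omega(A)^2\le C2^{-2j\beta}.$$

*Proof.* Put $f_l=\sum_k\theta_{lk}\psi_{lk}$ and $\|h\|_{j,\pi}=(2^{-j}\sum_A\sup_{A^*}|h|^\pi)^{1/\pi}$. Compact support gives, for $0\le\nu\le r$ and $0<\pi\le\infty$,

$$\|f_l^{(\nu)}\|_{j,\pi}\le C\,2^{l(\nu+1/2)-\min(j,l)/\pi}\|\theta_{l\cdot}\|_\pi. \tag{6}$$

By Taylor's theorem,

$$\delta(A)\le\sum_{l\le j}2^{-jr}\sup_A|f_l^{(r)}|+\sum_{l>j}\sup_A|f_l|.$$

By (6) with $\pi=p$, the $p$th power means of these terms over $A$ are at most $C2^{-jr}2^{l(r-\alpha)}$ and $C2^{-j/p}2^{-l(\alpha-1/p)}$, respectively. Both series are geometric, so the $p$th power mean of $\delta(A)$ is at most $C2^{-j\alpha}$. For $p<1$, sum the $p$th powers. The first two claims follow, since the quadratic mean is at most $2^{j(1/p-1/2)_+}$ times the $p$th power mean.

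Similarly,

$$\omega(A)\le C\sum_{l\le j}2^{-j}\sup_{A^*}|f_l'|+2\sum_{l>j}\sup_{A^*}|f_l|.$$

The second sum has quadratic mean at most $C2^{-js}$, as before. By (3) and (6) with $\pi=2$, the first has quadratic mean at most $C2^{-j}\sum_{l\le j}2^{l(1-\beta)}\le C2^{-j\beta}$. ∎

For the rest of Sections 6.2 and 6.3, assume the hypotheses of Theorem 1 and put

$$\rho_n=n^{-2\alpha/(2\alpha+1)},\qquad D=n\rho_n,\qquad j_n=\lfloor\log_2D\rfloor,\qquad \mu_{jk}=\sqrt{\bar n}\,\theta_{jk}/\sigma .$$

Fix $\beta\le s$ with $(2-\gamma)\alpha/(2\alpha+1)<\beta<1$. Since $m=n^{1/(2-\gamma)-o(1)}$ and $s\le\alpha$, condition (4) gives

$$J-j_n\to\infty,\qquad m^{-2\beta}+1/n\le\rho_n/W. \tag{7}$$

**Lemma 3** *The output of Step 2 equals the vector of true coefficients $(\xi,\theta_{jk})_{j<J}$ plus $\sigma\bar n^{-1/2}(\zeta+u)$. Here $\zeta$ is standard normal in $\mathbb R^m$, and $u$ is a random vector, possibly dependent on $\zeta$, with*

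$$E\|u\|^2\le CD(\log n)^3/W.$$

*Proof.* Let $U_l$ be the event $N(I_l)<n_*$. Condition (1) with $t=1/(m\log n)$ gives $P(U_l)\le c(\log n)^2/W$. By Lemma 1,

$$\bar y_l=\sqrt m\,\langle f,\phi_{Jl}\rangle+\sigma n_*^{-1/2}\zeta_l+\Delta_l,\qquad |\Delta_l|\le C\omega(I_l)+1_{U_l}|\tilde f(x_l)-f(x_l)|,$$

with iid standard normal $\zeta_l$. The DWT is orthogonal. By Lemma 2 and (7), it therefore suffices to show

$$\frac1m\sum_lE\,1_{U_l}|\tilde f(x_l)-f(x_l)|^2\le C\rho_n(\log n)^3/W. \tag{8}$$

*A pathwise bound for the pilot.* Let $Z=\Gamma\sigma(\max|\zeta_{A,h}|-2\sqrt{\log n})_+$, with the maximum over all levels up to $J$. There are at most $2rm$ variables, so $EZ^2\le C/n$.

For the level-$j$ interval $A\ni x$, put $b_j(x)=(1+\Gamma)\delta(A)$. If $A$ is usable, apply (2) to the difference between $\hat P_A$ and the best approximating polynomial. This gives

$$|\hat P_A(x)-f(x)|\le b_j(x)+v_j+Z.$$

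So the interval used in Step 1 lies within $b_j+2v_j+Z$ of $f(x)$, and it contains a point within $b_j+Z$ of $f(x)$. The new value lies between the old value and that point. Since $b_j$ is nonincreasing in $j$, it follows that

$$|\tilde f(x)-f(x)|\le b_j(x)+2v_j+Z\qquad\text{for every usable level }j\le J.$$

For the same reason, the error is always at most $b_{-1}+Z$ for a constant $b_{-1}$.

Let $e(x)=\min_{0\le j\le J}(b_j(x)+2v_j)$, attained at $j(x)$. Both are nonrandom. If level $j(x)$ is usable, the error is at most $e(x)+Z$. Otherwise let $j$ be the last usable level before $j(x)$, or $-1$ if there is none. Since $v_j$ is nondecreasing, the error is at most $b_j(x)+e(x)+Z$, and level $j+1$ is not usable. By (5),

$$E\,1_{U_l}|\tilde f(x_l)-f(x_l)|^2\le C\Big\{\frac{(\log n)^2}{W}e(x_l)^2+\frac1n+\sum_{j=0}^{J-1}\frac{2^{j(2-\gamma)}}n\,b_j(x_l)^2\Big\}.$$

By Lemma 2, the last sum averages over $l$ to at most $CJ(1/n+m^{-2s})$.

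*The average of $e^2$.* We have $v_j^2\asymp2^j(\log n)/n$. Let $j'(x)$ be the first level in $[j_n,J]$ with $b_j(x)\le v_j$. Then $e(x)\le3v_{j'(x)}$. If there is no such level, $e(x)\le3b_J(x)$.

For $j>j_n$, Markov's inequality and Lemma 2 at level $j-1$ show that the fraction of midpoints with $j'(x)=j$ is at most $C2^{-j\alpha\bar p}v_j^{-\bar p}$. Hence

$$\frac1m\sum_le(x_l)^2\le C\Big(v_{j_n}^2+\sum_{j_n<j\le J}v_j^{2-\bar p}2^{-j\alpha\bar p}+m^{-2s}\Big)\le C\rho_n\log n,$$

because the terms of the series decay like $2^{-js\bar p}$. With (7), this proves (8). ∎

### 6.3 Shrinkage and the Minimax Constant

For a distribution $G$, let $g=G*\varphi$. Let $\mathcal B(G)$ be the Bayes risk for estimating $a\sim G$ from $a+\zeta$, where $\zeta$ is an independent standard normal. The Bayes rule is $x+g'(x)/g(x)$, and $\mathcal B(G)=1-\int g'^2/g$. By the Cauchy–Schwarz inequality,

$$g'(x)^2/g(x)\le\int(x-a)^2\varphi(x-a)\,dG(a). \tag{9}$$

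Under weak convergence of $G$, both sides of (9) converge pointwise, and the right side always has integral one. By generalized dominated convergence, $\mathcal B$ is weakly continuous.

We use two standard bounds. Soft thresholding at $\lambda$ has risk at most

$$e^{-\lambda^2/2}+(1+\lambda^2)\min(a^2,1) \tag{10}$$

at the mean $a$ (see Donoho and Johnstone, 1994). Also, $(x-d)_+\le x^2/(4d)$ gives

$$E(\chi^2_d-2d)_+\le1. \tag{11}$$

**Lemma 4** *Let $d\le n$ and $z=\mu+\zeta+u\in\mathbb R^d$, where $\mu$ is fixed, $\zeta$ is standard normal, and $u$ is any random vector. Let $G$ be the empirical distribution of the $\mu_k$, and put $Q=\sum\min(\mu_k^2,1)$ and $H=\#\{k:|\mu_k|>w\}$. Then*

$$E\|T(z)-\mu\|^2\le(1+w^{-1/2})\,d\,\mathcal B(G)+C\{w^{-1/2}Q+\min(Q,d/w)\log n+H\}+w^C(1+E\|u\|^2).$$

*Proof.* Write $\mathcal R$ for any quantity bounded by $w^C(1+E\|u\|^2)$. Put $z^0=\mu+\zeta$ and $\eta=w^{-11}$, and let $\hat g_0$ be the kernel estimate from $z^0$.

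*The density estimate.* The biases of $\hat g_0$ and $\hat g_0'$ as estimates of $g$ and $g'$ are each at most $\eta$. The integrated variances of $\hat g_0$, $\hat g_0'$ and $\hat g_0''$ are at most $C\eta^{-5}/d$, and $\|h\|_\infty^2\le\|h\|_2^2+\|h'\|_2^2$ on the line. Replacing $z^0$ by $z$ changes the estimate and its derivative by at most $C\eta^{-3}\|u\|/\sqrt d$. Therefore

$$\|\hat g-g\|_\infty+\|\hat g'-g'\|_\infty\le2\eta+V,\qquad d\,EV^2\le\mathcal R. \tag{12}$$

*The two branches.* Let $T^S$ and $T^E$ denote the thresholding and empirical Bayes formulas. Soft thresholding is a contraction, so (10) gives

$$E\|T^S(z)-\mu\|^2\le CQ\log n+\mathcal R. \tag{13}$$

Let $t(x)=x+g'(x)/(g(x)+w^{-5})$ and $h=w^{-5}/(g+w^{-5})$. Then

$$d^{-1}E\|t(z^0)-\mu\|^2=\mathcal B(G)+\int h^2g'^2/g .$$

By (9), the integral is at most $E[\zeta_1^2h(a+\zeta_1)^2]$, where $a\sim G$ is independent of $\zeta_1$. Separate the cases $|a|>w$ and $|\zeta_1|>w$, and use $h^2g\le w^{-5}$ on $[-2w,2w]$. The integral is then at most

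$$H/d+3w^{-2}+4w^3w^{-5}=H/d+7w^{-2}.$$

The function $t$ has Lipschitz constant at most $3w^{10}$. By (12), each coordinate of $T^E(z)-t(z)$ is at most $w^{10}(2\eta+V)$ in absolute value. Hence $E\|T^E(z)-t(z^0)\|^2\le Cd/w^2+\mathcal R$, and so

$$E\|T^E(z)-\mu\|^2\le(1+w^{-1/2})\,d\,\mathcal B(G)+2H+Cd\,w^{-3/2}+\mathcal R. \tag{14}$$

*The choice of branch.* The number $\varphi(0)-g(0)=\varphi(0)d^{-1}\sum(1-e^{-\mu_k^2/2})$ lies between $Q/(7d)$ and $Q/d$. On the event $\mathcal E=\{V\le1/(4w)\}$ we have $|\hat g(0)-g(0)|\le1/(2w)$. On this event, $T^S$ can be chosen only if $Q\le11d/w$, and $T^E$ only if $d\le2wQ$. These conditions are nonrandom. Inserting them in (13) and (14) bounds the contribution of $\mathcal E$ as claimed.

Both branches move each coordinate by at most $w^C$. By (11), the contribution of $\mathcal E^c$ is at most $w^Cd\,P(\mathcal E^c)+\mathcal R$. Finally, $d\,P(\mathcal E^c)\le16w^2d\,EV^2\le\mathcal R$. ∎

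Let $G_j$ be the empirical distribution of $\mu_{j1},\dots,\mu_{j2^j}$. The next lemma adapts the minimax Bayes argument of Donoho and Johnstone (1998) and Zhang (2005) to sampled data.

**Lemma 5** *Uniformly over $f\in B^\alpha_{p,q}(M)$, the sum $\sum_j2^j\mathcal B(G_j)$ is at most $CD$, and it is also at most $nR_n/\sigma^2+o(D)$.*

*Proof.* Put $\tau=s\bar p$. Since $n^{\bar p/2}=D^{1+\tau}$, inequality (3) gives

$$\sum_k|\mu_{jk}|^{\bar p}\le CD(D/2^j)^\tau. \tag{15}$$

We always have $\mathcal B\le1$. For $l\ge0$, (10) with $\lambda^2=2l(1+\tau)\log2$ gives $\mathcal B(G_{j_n+l})\le C(1+l)2^{-l(1+\tau)}$. This proves the first claim and supplies a summable majorant.

For the second claim, take any sequence of sample sizes and functions. By (15), we may pass to a subsequence along which $2^{j_n}/D\to\kappa$ and, for every integer $l$, $G_{j_n+l}$ converges weakly to some $G^l$. Then

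$$D^{-1}\sum_j2^j\mathcal B(G_j)\to\kappa\sum_l2^l\mathcal B(G^l).$$

It suffices to prove, for each fixed $L$, that

$$\liminf\frac{nR_n}{\sigma^2D}\ge\kappa\sum_{|l|\le L}2^l\mathcal B(G^l). \tag{16}$$

Fix $0<\epsilon<1$ and $K>0$ such that $\pm K$ are not atoms of any $G^l$. Define a prior with independent coefficients

$$\theta'_{jk}=\sigma\bar n^{-1/2}(1-\epsilon)\,a_{jk}1\{|a_{jk}|\le K\},\qquad a_{jk}\sim G_j,$$

for $|j-j_n|\le L$, and with all other coefficients zero.

On these finitely many levels, $2^{j(\alpha+1/2)}/\sqrt{\bar n}$ is bounded. By the weak law for bounded variables, the Besov norm of $\theta'$ is at most $(1-\epsilon)M+o_P(1)$. For $p=\infty$ this holds without the error term. So the prior mass of the ball tends to one.

Any estimator can be projected onto the box that carries the prior. This does not increase its loss there, and it makes that loss $O(D/n)$. The Bayes risk under the equispaced design is therefore at most $R_n+o(D/n)$.

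Every $h$ in the span of these wavelets satisfies $\|h'\|_2\le C_LD\|h\|_2$. Hence

$$\frac1n\sum_ih(i/n)^2\le\|h\|_2^2+\frac2n\|h\|_2\|h'\|_2=(1+o(1))\|h\|_2^2 .$$

The design matrix $\Psi$ thus has squared operator norm at most some $n'=(1+o(1))n$. Given $Y\sim N(\theta',\sigma^2I/n')$, we can simulate the equispaced data by adding independent $N(0,\sigma^2(I-\Psi\Psi^{\mathsf T}/n'))$ noise to $\Psi Y$.

The Bayes risk is consequently at least $(\sigma^2/n')\sum_{|j-j_n|\le L}2^j\mathcal B(G_j')$, where $G_j'$ is the law of $\sqrt{n'}\theta'_{j1}/\sigma$. Let $n\to\infty$, and then let $K\to\infty$ and $\epsilon\to0$. Weak continuity of $\mathcal B$ gives (16). ∎

### 6.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* First take a function with $\mu_{j_nk}=\pm c_0$, each sign occurring equally often, and with no other nonzero coefficients. It lies in the ball for a small fixed $c_0>0$. Lemma 5 then gives $R_n\ge\rho_n/C$.

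Now let $f$ be arbitrary in the ball. By Lemma 3, Lemma 4 applies at each level $j<J$. Splitting a geometric series at the crossing point shows that, for $x,y>0$,

$$\sum_j\min\{x2^j,\ yD(D/2^j)^\tau\}\le Cx^{\tau/(1+\tau)}y^{1/(1+\tau)}D.$$

With (15), this yields

$$\sum_jQ_j\le CD,\qquad \sum_j\min(Q_j,2^j/w)\le CDw^{-\tau/(1+\tau)},\qquad \sum_jH_j\le CDw^{-\bar p/(1+\tau)}.$$

Also $w^C(J+E\|u\|^2)=o(D)$. So all the remainder terms in Lemma 4 sum to $o(D)$. The coefficient $\tilde\xi$ contributes $o(\rho_n)$ to the risk. So do the levels $j\ge J$, by (3) and (7). By Lemma 5,

$$E\|f^*-f\|_2^2\le(1+o(1))\frac{\sigma^2}{\bar n}\sum_j2^j\mathcal B(G_j)+o(\rho_n)\le\min\{(1+o(1))R_n,\ C\rho_n\}.$$

By Proposition 1(c), the supremum in the theorem is at least $R_n$ for every estimator. This proves $R_n\asymp\rho_n$ and settles the case $\gamma>0$.

Let $\gamma=0$. Write $\bar f-f=B+V$, where $V(x)=\sigma\zeta_{A,1}/\sqrt{n_j}$ for the interval $A$ chosen in Step 4, so that $|B(x)|\le\omega(A)$. If no interval is chosen, $V(x)=0$ and $|B(x)|\le C$.

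When level $j$ is chosen, either level $j+1$ is not usable or $4^{j+1}>n$. By (5), level $j$ is chosen with probability at most $C4^j/n$, and no level is chosen with probability at most $C/n$. Lemma 2 gives

$$E\|B\|_2^2\le\frac Cn\sum_{2^j\le\sqrt n}4^j2^{-2j\beta}\le Cn^{-\beta}.$$

Moreover $\|V\|_2^2\le(4r\sigma^2/n)\sum_A\zeta_{A,1}^2$, where the sum runs over the levels with $2^j\le\sqrt n$. Applying (11) at each level gives

$$E(\|V\|_2-\varrho)_+^2\le E(\|V\|_2^2-\varrho^2)_+\le C(\log n)/n.$$

Projection onto a ball is a contraction, so

$$\|\hat f-f\|_2\le\|f^*-f\|_2+\|B\|_2+(\|V\|_2-\varrho)_+ .$$

Under (4), the last two terms have second moments $o(\rho_n)$. This proves the first assertion for $\gamma=0$.

For $f\in\Lambda^{1/2}(M)$, the bounds on $B$ and $V$ hold with $\beta=1/2$, since they use only Lemmas 1 and 2 and (5). The inequality $\|\hat f-f\|_2\le\varrho+\|B\|_2+\|V\|_2$ gives the second assertion. ∎

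*Proof of Theorem 2.* Use the design of Proposition 1(c) with $K=\lceil n^{1/(2-\gamma)}\rceil$. Choose $2^j\asymp K$ so large that at least half of the $\psi_{jk}$ vanish at every design point. Let $f$ be a multiple of the sum of these wavelets if $p\ge2$, and of a single one if $p<2$, scaled to have Besov norm $M$. Then $\|f\|_2^2\asymp2^{-2js}$, while $f$ and $-f$ give the data the same distribution. ∎

### 6.5 Proof of Theorem 3

By rescaling $M$, we may take $\sigma=1$.

**Lower bound.** We construct two designs under which $f$ and $-f$ give nearly the same distribution of sorted responses. Put

$$L=\lceil(n\log n)^{1/(2\alpha+2)}\rceil,\qquad \ell=2\lceil\sqrt n/L\rceil,\qquad K=L\ell,\qquad a=c_0L^{-\alpha},$$

and let $f(x)=a\sin(2\pi Lx)$. The vanishing moments give $|\theta_{jk}|\le Ca2^{-j/2}\min\{1,(L2^{-j})^r\}$. Hence $\pm f\in B^\alpha_{p,q}(M)$ for small $c_0$.

For $1\le b\le K$, let $t_b=(b-\frac12)/K$ and $\mu_b=f(t_b)$. Define functions $\nu_1,\dots,\nu_{2K+1}$ recursively by

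$$\nu_1=\varphi/2,\qquad \nu_{2b-1}+\nu_{2b}=\varphi(\cdot-\mu_b),\qquad \nu_{2b}+\nu_{2b+1}=\varphi(\cdot+\mu_b). \tag{17}$$

Then

$$\nu_{2b+1}=\varphi/2+\sum_{i\le b}\{\varphi(\cdot+\mu_i)-\varphi(\cdot-\mu_i)\}.$$

Since $\mu_{i+\ell/2}=-\mu_i$, any $\ell$ consecutive terms cancel. In particular $\nu_{2K+1}=\varphi/2$. For $|y|\le2\sqrt{\log n}$ and every $k$,

$$|\nu_k(y)/\varphi(y)-\tfrac12|\le C\ell a\sqrt{\log n}\le Cc_0 .$$

So all the $\nu_k$ are positive on that range if $c_0$ is small.

Each design begins by drawing $n$ sites independently. Every $t_b$ has probability $1/(K+\frac12)$, and one extra site has half that probability. The sites carry labels as follows.

- Under $f$, site $t_b$ carries the labels $2b-1$ and $2b$. The extra site is $1$, with label $2K+1$.
- Under $-f$, site $t_b$ carries the labels $2b$ and $2b+1$. The extra site is $0$, with label $1$.

Each site starts with an adjacent open interval of length $n^{-2}$ inside $(0,1)$. An observation assigned to the site is taken at the midpoint of its current interval. After the response $y$ is seen, it receives one of the site's labels $k$ with probability proportional to $\nu_k(y)$. If $|y|>2\sqrt{\log n}$, it receives the site's smallest label. The current interval is then replaced by its right half if the smallest label was given, and by its left half otherwise. This is the bisection device from online learning of thresholds (Littlestone, 1988).

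These designs are sequential. Sorting by location lists the responses by increasing label, and within a label in order of arrival or its reverse.

Suppose for the moment that each response had mean exactly $\pm f(\text{site})$. The pairs (label, response) would then be iid. By (17), under both designs they would have the same density $\nu_k(y)/(K+\frac12)$ on $|y|\le2\sqrt{\log n}$, and the complement has probability $o(1/n)$. Given the labels, the responses with a common label are exchangeable, so reversals have no effect. The two laws of the sorted responses would thus be within $o(1)$ in total variation. Using the actual means changes each law by at most $n\cdot n^{-2}\|f'\|_\infty=o(1)$.

It remains to enforce membership in $\mathcal O_n$. The distribution function of a site is within $1/K\le1/(2\sqrt n)$ of the uniform one. By Massart (1990), the empirical distribution function of the sites is within $2/\sqrt n$ of its mean, except with probability at most $2e^{-8}$. When this holds, the design meets the constraint defining $\mathcal O_n$. When it fails, which is known before sampling starts, use $X_i=i/(n+1)$ instead.

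The total variation distance is now at most $4e^{-8}+o(1)<1/2$. The two-point inequality bounds the minimax risk below by a constant times $\|f\|_2^2\asymp(n\log n)^{-\alpha/(\alpha+1)}$.

**Upper bound.** Choose a dyadic length $h\asymp(n\log n)^{-1/(2\alpha+2)}$. Put $\nu=8\alpha+10$, $t=\sqrt{\log n}/\nu$ and $u_i=i/(n+1)$. Let $I$ range over the pieces $A_1,\dots,A_r$ of all dyadic intervals $A$ of length $h$. For $g\in\Lambda^\alpha(M)$, define

$$S_I(g)=\frac1{n|I|}\sum_{u_i\in I}\exp\{t(y_{(i)}-g(u_i))-t^2/2\}.$$

Let $\check f$ minimize $\max_I|\log S_I(g)|$, to within $1/n$, over a countable uniformly dense subset of $\Lambda^\alpha(M)$.

Let $I^-$ and $I^+$ be $I$ shortened and lengthened by $3/\sqrt n$ at each end. The observations with $u_i\in I$ include all those located in $I^-$, and they are all located in $I^+$. Also $N(I^\pm)=n|I|+O(\sqrt n)$.

By Lemma 1, the sum

$$\sum_{X_i\in I^\pm}(e^{t\varepsilon_i-t^2/2}-1)$$

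is a partial sum, of random length at most $Cnh$, of a centered iid sequence. By the Doob and Marcinkiewicz–Zygmund inequalities, its $\nu$th absolute moment is at most

$$C(nh)^{\nu/2}e^{\nu^2t^2/2}=C(nh)^{\nu/2}\sqrt n.$$

So all these sums are at most $\sqrt n$ in absolute value, except on an event of probability at most $Ch^{\nu/2-1}\sqrt n=O(1/n)$.

Choose $\beta$ with $\alpha/(\alpha+1)<\beta<\min(\alpha,1)$. Hölder continuity gives

$$t|f(X_{(i)})-f(u_i)|\le Ctn^{-\beta/2}=o\big(1/(h\sqrt n)\big).$$

The summands of $S_I(f)$ are positive, so we may compare with the sums over $I^-$ and $I^+$. Off the exceptional event, this gives $|\log S_I(f)|\le C/(h\sqrt n)$ for all $I$. The same bound then holds for $\check f$.

The ratio $S_I(\check f)/S_I(f)$ is a weighted average of the numbers $\exp\{t(f-\check f)(u_i)\}$ with $u_i\in I$. By continuity, every $I$ contains a point at which $|f-\check f|\le C/(th\sqrt n)$. By the proof of Lemma 2 with $p=\infty$, the function $f-\check f$ is within $Ch^\alpha$ of a polynomial of degree less than $r$ on each $A$. Inequality (2) now gives

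$$\|f-\check f\|_\infty\le C\Big(h^\alpha+\frac1{th\sqrt n}\Big)\le C(n\log n)^{-\alpha/(2\alpha+2)} .$$

The loss is bounded on the exceptional event, which therefore contributes $O(1/n)$ to the risk. ∎

## 7 Conclusions

- Under the design condition (1) and the smoothness conditions of Theorem 1, response-dependent sampling costs nothing in the minimax rate or in its constant.
- One estimator based on the equispaced DWT achieves this without knowing the sampling rule or the Besov ball. Its tuning is asymptotic, and no claim is made about small samples.
- The threshold (4) cannot be lowered. At equality, we have treated only the rate on $\Lambda^{1/2}(M)$ with $\gamma=0$.
- On the designs $\mathcal O_n$, keeping only the order of the points changes the Hölder minimax rate to $(n\log n)^{-\alpha/(\alpha+1)}$.

## References

Antoniadis, A., Grégoire, G. and Vial, P. (1997). Random design wavelet curve smoothing. *Statist. Probab. Lett.* **35** 225–232.

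Baraud, Y. (2002). Model selection for regression on a random design. *ESAIM Probab. Statist.* **6** 127–146.

Brown, L., Cai, T., Low, M. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* **30** 688–707.

Bull, A. (2013). Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.* **41** 41–62.

Cai, T. and Brown, L. (1999). Wavelet estimation for samples with random uniform design. *Statist. Probab. Lett.* **42** 313–321.

Chesneau, C. (2007). Wavelet block thresholding for samples with random design: a minimax approach under the $L^p$ risk. *Electron. J. Statist.* **1** 331–346.

Chicken, E. (n.d.). Nonparametric regression with random sampling. Poster, Florida State University.

Chicken, E. (2003). Block thresholding and wavelet estimation for nonequispaced samples. *J. Statist. Plann. Inference* **116** 113–129.

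Delattre, S. and Gaïffas, S. (2011). Nonparametric regression with martingale increment errors. *Stochastic Process. Appl.* **121** 2899–2924.

Donoho, D. and Johnstone, I. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

Donoho, D. and Johnstone, I. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26** 879–921.

Efromovich, S. (2008). Optimal sequential design in a controlled non-parametric regression. *Scand. J. Statist.* **35** 266–285.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6** 135–170.

Grama, I. and Neumann, M. (2006). Asymptotic equivalence of nonparametric autoregression and nonparametric regression. *Ann. Statist.* **34** 1701–1732.

Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets. *Bernoulli* **10** 1053–1105.

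Lepski, O., Mammen, E. and Spokoiny, V. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25** 929–947.

Liautaud, P., Gaillard, P. and Wintenberger, O. (2025). Minimax adaptive online nonparametric regression over Besov spaces. arXiv:2505.19741.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* **2** 285–318.

Lorden, G. (1970). On excess over the boundary. *Ann. Math. Statist.* **41** 520–527.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

Melfi, V. and Page, C. (2000). Estimation after adaptive allocation. *J. Statist. Plann. Inference* **87** 353–363.

Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* **33** 54–100.
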